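# Computing the whole Hermite normal form of a structured polynomial matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hermite normal form (HNF) of a nonsingular $n\times n$ polynomial matrix of degree $d$ can be computed in $\tilde O(n^\omega d)$ field operations, where $2<\omega\le3$ is an exponent for matrix multiplication. Berthomieu, Neiger, and Passe recently used a small displacement rank $\alpha$ to obtain small leading submatrices of the HNF faster. We ask whether the structure also helps for the whole HNF, with no genericity assumption. It does: we give a Monte Carlo algorithm of cost $\tilde O(n^\omega d\,(\alpha/n)^\gamma)$, where $\gamma=(\omega-2)^3/(\omega-1)^2$. A second Monte Carlo algorithm costs $\tilde O(\max(\alpha,k)^{\omega-2}n^2d)$ when the HNF has $k$ nonconstant diagonal entries, and we prove that $k\in O(\sqrt{\alpha nd})$ if the determinant is squarefree. Finally, we show that $d$ cannot be replaced by the average column degree in the first bound, unless matrices can be multiplied faster.

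**Keywords.** Hermite normal form; structured polynomial matrix; block projection.

## 1 Introduction

The Hermite normal form (HNF) of a nonsingular matrix $M\in\mathbb K[x]^{n\times n}$ is the canonical triangular basis of its row span. For a Sylvester matrix, it is closely related to a lexicographic Gröbner basis [12]. If $M$ has degree $d$, its HNF has $O(n^2d)$ coefficients and can be found in $\tilde O(n^\omega d)$ operations in the field $\mathbb K$ [6, 11]. Here $2<\omega\le3$ is a feasible exponent for matrix multiplication. One may take $\omega=2.372$ [1], and recent preprints allow any $\omega>9/4$ [15, 13].

Sylvester matrices, like Toeplitz and Hankel ones, have a small displacement rank $\alpha$ [16]. For such matrices, Berthomieu, Neiger, and Passe [2] compute the leading principal $m\times m$ submatrix of the HNF. Their cost depends on bounds for the degrees of $\det(M)$ and $\operatorname{adj}(M)$. When these are of order $nd$, it is
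$$\tilde O\big((\alpha^{\omega-1}+m^{\omega-1})\,n^2d\big).\tag{1}$$
The term in $m$ disappears if the row and column HNFs are both generic and $\deg\det(M)$ is known. In general, (1) exceeds the dense bound long before $m$ reaches $n$. Subquadratic algorithms are known for generic resultants [17] and for generic Toeplitz-like characteristic polynomials [10], but they do not give the HNF of an arbitrary structured matrix.

This raises a question: *does displacement structure help to compute the whole HNF, for every input?* A nongeneric HNF may have up to $n$ nontrivial columns. One cannot make it generic by mixing the columns of $M$ at random, since this changes the answer. To our knowledge, no worst-case bound below $\tilde O(n^\omega d)$ was known, even for Toeplitz matrices.

We use the input format of [2]. Let $Z_0$ be the $n\times n$ down-shift matrix and $Z_1$ the cyclic down-shift matrix. Throughout, $M$ is nonsingular and is given by generators $S,T\in\mathbb K[x]^{n\times\alpha}$ such that
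$$Z_0M-MZ_1^{\mathsf T}=ST^{\mathsf T}.$$
Here $1\le\alpha\le n$, and $d\ge1$ bounds the degrees of $M$, $S$, and $T$. Toeplitz-like matrices are covered by reversing their rows. We write $H$ for the HNF of $M$ and $h_0,\dots,h_{n-1}$ for its diagonal entries. Our algorithms are Monte Carlo: over any field, they are correct with probability at least $1/2$.

**Theorem 1.1.** *The Monte Carlo algorithm HermiteForm computes $H$ using*
$$\tilde O\big(n^\omega d\,(\alpha/n)^\gamma\big),\qquad \gamma=\frac{(\omega-2)^3}{(\omega-1)^2},$$
*operations in $\mathbb K$.*

This matches the dense bound at $\alpha=n$, and improves it by a power of $n$ whenever $\alpha\le n^{1-\epsilon}$ for a fixed $\epsilon>0$. For bounded $\alpha$, the exponent of $n$ is $2.75$ if $\omega=3$, is below $2.345$ if $\omega=2.372$, and tends to $2.24$ as $\omega$ tends to $9/4$. We do not know whether it can be brought down to $2$.

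The algorithm fills $H$ by blocks of columns. To pass from one block to the next, it multiplies $n$ vectors by a polynomial of degree $O(nd)$ modulo a structured matrix. We do this with block Krylov methods [9] and projections that are cheap to apply. That idea, and the way we balance the block size, are due to Eberly, Giesbrecht, Giorgi, Storjohann, and Villard [4]. Their projections are proved to work for a constant matrix after a preconditioning that changes its invariant factors, so they do not apply here. Our main tool, Proposition 2.5, gives projections for polynomial matrices of any degree, with no preconditioning.

A simpler use of this tool gives a bound that depends on the shape of the output.

**Theorem 1.2.** *Let $1\le m\le n$, and let $k$ be the number of nonconstant polynomials among $h_0,\dots,h_{m-1}$. A Monte Carlo algorithm, which does not need to know $k$, computes the leading principal $m\times m$ submatrix of $H$ in $\tilde O((\alpha^{\omega-2}n+k^{\omega-2}m)\,nd)$ operations.*

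This improves (1) by a factor at least $\max(\alpha,m)$, although the algorithm of [2] has the advantage of being Las Vegas. For $m=n$ and bounded $\alpha$ and $k$, the cost is $\tilde O(n^2d)$.

The structure itself restricts the diagonal. In Lazard's description of bivariate ideals [12], each $h_{j+1}$ divides $h_j$, so that $\operatorname{lcm}(h_j,\dots,h_{j+t})=h_j$. An averaged version of this property holds for all structured matrices.

**Theorem 1.3.** *Set $h_j=1$ for $j\ge n$. For every integer $t\ge0$, there is a set $J\subseteq\{0,\dots,n-1\}$ of cardinality at least $n-\alpha t$ such that*
$$\sum_{j\in J}\deg\operatorname{lcm}(h_j,\dots,h_{j+t})\le nd .$$
*If $\det(M)$ is squarefree, then at most $2\sqrt{(\alpha+1)nd}$ of the $h_j$ are nonconstant, and the algorithm of Theorem 1.2 finds $H$ in $\tilde O((\alpha nd)^{\omega/2-1}n^2d)$ operations.*

For bounded $\alpha$ and $d$, the last cost is $\tilde O(n^{1+\omega/2})$.

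Our bounds involve $nd$, whereas those of [2] involve the degrees of $\det(M)$ and $\operatorname{adj}(M)$, which may be much smaller. The next result explains this difference.

**Theorem 1.4.** *Given $X,Y\in\mathbb K^{r\times r}$, one can build in $O(r^2)$ operations generators with $\alpha=4$ for a nonsingular matrix $M$ of size $n=2r+2$, such that the entries of $XY$ are coefficients of the HNF of $M$. The generators, $M$, $\det(M)$, and $\operatorname{adj}(M)$ have degree less than $n$, and $M$ has a single nonconstant column.*

On these matrices, [2] finds a leading submatrix of bounded size in $\tilde O(n^2)$ operations, yet the whole HNF is as hard as matrix multiplication. In particular, Theorem 1.1 with $d$ replaced by the average column degree would give randomized matrix multiplication in $\tilde O(n^{\omega-\gamma})$.

*Outline.* Section 2 develops arithmetic modulo a structured matrix. Section 3 describes the main algorithm and proves Theorem 1.1. Section 4 proves Theorems 1.2 and 1.3, and Section 5 proves Theorem 1.4.

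## 2 Arithmetic modulo a structured polynomial matrix

### 2.1 Preliminaries: relation bases and structured matrices

Indices start at $0$, the unit row vectors are $\varepsilon_0,\dots,\varepsilon_{n-1}$, and $N=nd$. An HNF is lower triangular with a monic diagonal, and each off-diagonal entry has smaller degree than the diagonal entry of its column. The *weight* of a polynomial matrix is the sum of the degrees of its nonzero columns. Thus $H$ has weight $\deg\det(M)\le N$.

Random elements are drawn from a finite set $\mathcal S\subseteq\mathbb K$. We write "w.h.p." when the probability of failure is at most $N^{O(1)}/\#\mathcal S$. If $\mathbb K$ is too small, we work in an extension of degree $O(\log N)$. This changes neither $H$ nor the cost bounds.

For a column reduced matrix $Q$, such as an HNF, $F\operatorname{rem}Q$ is the unique matrix congruent to $F$ modulo $\operatorname{RowSpan}(Q)$ whose column degrees are smaller than those of $Q$. For a nonsingular $Q$, the relation module is
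$$\mathcal R(Q,F)=\{p\mid pF\in\operatorname{RowSpan}(Q)\}.$$
Its HNF basis has weight at most $\deg\det(Q)$.

**Proposition 2.1** ([14, Thms. 1.2 and 1.3, Props. 3.4 and 3.6]). *Let $P,F,Q$ be polynomial matrices with at most $l$ rows and columns and weight at most $D$, where $D\ge l$ and $Q$ is nonsingular. In $\tilde O(l^{\omega-1}D)$ operations one can compute the HNF basis of $\mathcal R(Q,F)$ and, if $Q$ is column reduced, $PF\operatorname{rem}Q$.*

The bounds of [14] are stated with $D=\deg\det(Q)$. Appending a diagonal entry of degree $D$ to $Q$ gives the form above.

**Proposition 2.2** ([3, Thm. 1] and [8]). *Consider a Hankel-like matrix over $\mathbb K$ with at most $p$ rows and columns, given by generators of length $l$, and let $r\ge l$. It can be multiplied by $r$ vectors, on either side, in $\tilde O(l^{\omega-2}rp)$ operations. Within the same bound one can solve, w.h.p., $r$ consistent linear systems with this matrix.*

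The first reference covers products, and inversion with detection of singularity. For a general system, random triangular Toeplitz multipliers give a generic rank profile [8]. One then finds the largest nonsingular leading block by binary search, inverts it, and multiplies.

To obtain an invertible leading coefficient, we use the variable $z=1/x$. Write $R=\mathbb K[z]$ and $\Lambda=\mathbb K[x,1/x]$. Until the end of Section 3.2, we fix $B\in\mathbb K[x]^{n\times n}$ of degree at most $d$, with $B(0)$ invertible, given by generators of length $O(\alpha)$ and degree $O(d)$. Set
$$A=z^dB(1/z),\qquad \mathcal N=R^{1\times n}/\operatorname{RowSpan}(A).$$
The leading coefficient of $A$ is $B(0)$. Hence $\mathcal N$ has dimension $N$ over $\mathbb K$, and its elements are stored as vectors of degree less than $d$.

The next two lemmas are proved in Appendix A. The first is structured Newton iteration [16]. For $Q$ monic of degree one, the second amounts to evaluating a polynomial at a matrix, as in [5].

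**Lemma 2.3.** *Let $e\ge d$ and $r\ge\alpha$, and let $W\in R^{r\times n}$ have degree $O(e)$. The expansion of $WA^{-1}$ at infinity down to $z^{-e}$, and $W\operatorname{rem}A$, can be computed w.h.p. in $\tilde O(\alpha^{\omega-2}rne)$ operations. The same holds for $A^{\mathsf T}$.*

**Lemma 2.4.** *Let $Q\in R^{l\times l}$ be column reduced of weight at most $D$, where $D\ge l$, and let $\sigma\in R$ have degree $O(D)$. Then $\sigma I\operatorname{rem}Q$ can be computed in $\tilde O(l^{\omega-1}D)$ operations.*

The rest of this section accesses $A$ only through Lemma 2.3, so its results also hold for $A^{\mathsf T}$.

### 2.2 Block projections

For a family $L$ of elements of an $R$-module, $RL$ is the submodule it generates. We write $R_{<e}L$ for the space of its combinations with coefficients of degree less than $e$.

Let $c=\lceil 3n\ln(2le)/l\rceil$. An *$(l,e)$-projection* is a matrix $V\in R^{n\times3l}$ in which each column has the form
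$$\sum_{t=1}^{c}\rho_t\cdot(1,\xi_t,\dots,\xi_t^{n-1})^{\mathsf T},\qquad \rho_t\in R_{<4e},\quad \xi_t\in\mathbb K .$$
It is *random* if the $\xi_t$ and the coefficients of the $\rho_t$ are drawn independently for all columns.

Such a matrix is the product of an $n\times 3lc$ Vandermonde matrix and a matrix with $3lc$ nonzero entries. Multiplying it by a vector of degree $O(e)$, on either side, therefore costs $\tilde O((n+l)e)$.

**Proposition 2.5.** *Let $\mathcal L$ be an $R$-module with at most $l$ generators and dimension at most $le$. Let $a=(a_0,\dots,a_{n-1})$ be a family such that $R_{<e}a=\mathcal L$. For a random $(l,e)$-projection $V$, one has $R_{<4e}(aV)=\mathcal L$ with probability at least $1-n\dim(\mathcal L)/\#\mathcal S$.*

*Proof.* The conclusion says that a certain matrix has rank $\dim\mathcal L$. Its entries are polynomials of degree at most $n$ in the parameters of $V$. By the Schwartz–Zippel lemma, it suffices to find one suitable family $aV=(v_1,\dots,v_{3l})$ when $\mathbb K$ is algebraically closed.

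We use the following elementary fact. If $\varphi$ and $\psi$ are linear maps between the same finite-dimensional spaces, then for all but finitely many $\epsilon\in\mathbb K$,
$$\operatorname{rank}(\varphi+\epsilon\psi)\ge\operatorname{rank}(\varphi)+\operatorname{rank}(\psi:\ker\varphi\to\operatorname{coker}\varphi).\tag{2}$$

*The first $l$ elements.* Write $a(\xi)=\sum_j\xi^ja_j$. For each eigenvalue $\zeta$ of $z$ on $\mathcal L$, the space $\mathcal L/(z-\zeta)\mathcal L$ has dimension at most $l$ and is spanned by the $a(\xi)$. Generic values $\xi_1,\dots,\xi_l$ give elements $v_i=a(\xi_i)$ that span all these quotients, and hence generate $\mathcal L$. Put $\mathcal U_0=R_{<4e}(v_1,\dots,v_l)$. Division by $g$ shows that
$$\mathcal U_0+g\mathcal L=\mathcal L\quad\text{for every nonzero } g\in R_{<4e}.\tag{3}$$

Fix $n$ distinct values of $\xi$, and call the corresponding elements $a(\xi)$ by the names $b_0,\dots,b_{n-1}$. Then $\sum_jR_{<e}b_j=\mathcal L$.

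*Claim.* Let $\mathcal U\supseteq\mathcal U_0$ be a subspace, let $v\in\mathcal L$, and put $\mathcal U'=\mathcal U+R_{<4e}v$. If $\dim(\mathcal U'/\mathcal U)<e$, there are $j$ and $\rho\in R_{<4e}$ such that
$$\operatorname{codim}\big(\mathcal U+R_{<4e}(v+\rho b_j)\big)\le\Big(1-\frac1{3n}\Big)\operatorname{codim}\mathcal U'.$$

To prove it, let $\mathcal K=\{p\in R_{<4e}\mid pv\in\mathcal U\}$, so that $\dim\mathcal K>3e$. Consider the maps
$$\psi_{j,\rho}:\mathcal K\to\mathcal L/\mathcal U',\qquad p\mapsto p\rho b_j\qquad(\rho\in R_{<4e}),$$
and let $\beta$ be the largest of their ranks. By (2), some choice of $j$ and $\rho$ lowers the codimension by at least $\beta$. It remains to show that $\operatorname{codim}\mathcal U'\le3n\beta$. Since $\dim\mathcal L\le ne$, we may assume $\beta\le e$.

For each $j$, take $\rho$ such that $\psi_{j,\rho}$ has maximal rank. Let $\mathcal K_j$ be its kernel and $\mathcal I_j$ its image. By (2) and maximality, every $\psi_{j,\rho'}$ maps $\mathcal K_j$ into $\mathcal I_j$. Let $g_j$ be the gcd of the nonzero space $\mathcal K_j$. Two generic elements $p,q\in\mathcal K_j$ have gcd $g_j$, and every multiple of $g_j$ in $R_{<4e}$ lies in $pR_{<4e}+qR_{<4e}$. Therefore
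$$fb_j\bmod\mathcal U'\ \in\ \mathcal I_j\quad\text{for all } f\in g_jR\cap R_{<4e}.\tag{4}$$

We now find one polynomial that is almost a multiple of each $g_j$. For a monic $g$, let $\kappa(g)$ be the codimension of $\mathcal K\cap gR$ in $\mathcal K$. Choose a monic $g\in R_{<4e}$ that maximizes $\deg g-2\kappa(g)$. Comparison with $g=1$ gives $2\kappa(g)\le\deg g$. Also $\dim(\mathcal K\cap gR)\le4e-\deg g$, so $\kappa(g)>\deg g-e$. It follows that $\deg g<2e$ and $\kappa(g)<e$.

Let $g'=\operatorname{lcm}(g,g_j)$. Since $\mathcal K\cap g'R$ contains $\mathcal K_j\cap gR$, we have $\kappa(g')\le\kappa(g)+\beta<\dim\mathcal K$. Hence $\deg g'<4e$, and the choice of $g$ gives $\deg g'\le\deg g+2\beta$.

The multiples of $g_j$ thus have codimension at most $2\beta$ in $gR_{<e}\subseteq R_{<4e}$. By (4), the image of $gR_{<e}b_j$ in $\mathcal L/\mathcal U'$ has dimension at most $3\beta$. Summing over $j$, the image of $g\mathcal L$ has dimension at most $3n\beta$. By (3), this image is all of $\mathcal L/\mathcal U'$. The claim follows.

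*The other $2l$ elements.* Build $v_{l+1},\dots,v_{3l}$ in turn. For $v_i$, take $\mathcal U=R_{<4e}(v_1,\dots,v_{i-1})$ and start from $v=0$. Apply the claim until $v$ has $c$ terms or $\dim(\mathcal U'/\mathcal U)\ge e$.

Suppose the final space is not $\mathcal L$. Then fewer than $l$ of these elements have added $e$ or more to the dimension, so the claim has been applied at least $lc$ times. The final codimension is then at most $le\cdot\exp(-lc/3n)\le1/2$, a contradiction. ∎

### 2.3 Decomposing on a family of small depth

We say that a family $L$ has *depth* $e$ if $RL=R_{<e}L$.

For $w\in\mathcal N$ and a matrix $V$ over $R$ with $n$ rows, let $\phi_V(w)$ be the strictly proper part of $wA^{-1}V$. Let $\langle w,V\rangle$ be its coefficient of $z^{-1}$. Then
$$\langle zw,V\rangle=\langle w,zV\rangle,\qquad \phi_V(w)=\sum_{t\ge0}\langle w,z^tV\rangle\,z^{-t-1}.$$
In particular, $\ker\phi_V$ is a submodule of $\mathcal N$.

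Let $\mathcal L$ be a submodule of $\mathcal N$. Its dual space $\mathcal L^*$ is an $R$-module isomorphic to $\mathcal L$, and $v\mapsto\langle\cdot,v\rangle$ is an $R$-linear map from $R^{n\times1}$ to $\mathcal L^*$. The columns of degree less than $d$ already span $\mathcal L^*$. Indeed, if a vector $w$ of degree less than $d$ is orthogonal to all of them, then $wA^{-1}=O(z^{-d-1})$, which forces $w=0$. Proposition 2.5 applied to $\mathcal L^*$ gives the following.

**Corollary 2.6.** *Let $e\ge d$, and let $\mathcal L\subseteq\mathcal N$ be a submodule with at most $l$ generators and dimension at most $le$. For a random $(l,e)$-projection $V$, w.h.p. the columns of $z^tV$ for $0\le t<4e$ span $\mathcal L^*$. In that case $\phi_V$ is injective on $\mathcal L$.*

We abbreviate $\mathsf C(l,e)=(\alpha^{\omega-2}n+l^{\omega-1})\,e$.

**Proposition 2.7.** *Let $l\ge\alpha$ and $e\ge d$, and let $L$ be a family of $l$ elements of $\mathcal N$ of depth $e$. The following can be computed w.h.p.:*

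1. *for a family $Y$ of $r$ elements of $RL$, a matrix $P\in R^{r\times l}$ of degree less than $e$ with $Y=PL$, in $\tilde O((r+l)\,\mathsf C(l,e))$ operations;*
2. *an $(l,e)$-projection $V$ and a matrix $Q=z^{4e}I-C$ with $\deg C<4e$, such that $\phi_V$ is injective on $RL$ and $\phi_V(w)Q$ is polynomial in $z$ for all $w\in RL$, in $\tilde O(l\,\mathsf C(l,e))$ operations.*

*Proof.* The module $\mathcal L=RL$ has dimension at most $le$. Draw $V$ as in Corollary 2.6, and form the block Hankel matrix
$$\mathsf H=\big[\langle z^iL,z^jV\rangle\big]_{0\le i<e,\ 0\le j<4e}.$$
Its rows are indexed by a spanning set of $\mathcal L$, and its columns by a spanning set of $\mathcal L^*$.

For $y\in\mathcal L$, the system $p\,\mathsf H=[\langle y,z^jV\rangle]_j$ is therefore consistent. Any solution gives the coefficients of an identity $y=p(z)L$.

Likewise, the system $\mathsf H\,[C_j]_j=[\langle z^iL,z^{4e}V\rangle]_i$ is consistent. With $C=\sum_jC_jz^j$, we get $\langle w,VQ\rangle=0$ for all $w\in\mathcal L$. Applying this to all $z^tw$ shows that $\phi_V(w)Q$ is polynomial.

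These systems involve the first $5e$ coefficients of $\phi_V$ on $L$ and $Y$. We get them from Lemma 2.3 and a product by $V$. After permuting rows and columns, $\mathsf H$ is an $l\times3l$ array of Hankel matrices. Its displacement is then supported on $O(l)$ rows and columns, and Proposition 2.2 solves the systems in $\tilde O(l^{\omega-1}e)$ operations per right-hand side. ∎

**Lemma 2.8.** *Suppose $le\ge N$ and $e\ge d$, and let $V$ be a random $(l,e)$-projection. W.h.p., every family of $\mathcal N$ that contains the rows of $V^{\mathsf T}$ has depth $5e$.*

*Proof.* Let $g$ be the $(l+1)$th largest invariant factor of $\mathcal N$, or $1$ if there is none. Then $\deg g\le e$, and $g\mathcal N$ has at most $l$ generators. Apply Proposition 2.5 to $g\mathcal N$ with $a_j=g\varepsilon_j$. It gives $g\mathcal N\subseteq R_{<5e}V^{\mathsf T}$. For a family $L$ as in the statement, division by $g$ yields $RL\subseteq R_{<e}L+g\mathcal N\subseteq R_{<5e}L$. ∎

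### 2.4 Multiplying by a polynomial of large degree

From now on,
$$s=\big\lceil(\alpha^{\omega-2}n)^{1/(\omega-1)}\big\rceil,\qquad \mathsf T=s^{\omega-2}nN .$$
Thus $\alpha\le s\le n$ and $\alpha^{\omega-2}n\le s^{\omega-1}$.

**Proposition 2.9.** *In $\tilde O(\mathsf T)$ operations one can compute w.h.p.:*

1. *a nonzero $\nu\in R$ of degree $O(N)$ such that $\nu\mathcal N=0$;*
2. *the matrix $\sigma W\operatorname{rem}A$, given $\sigma\in R$ of degree $O(N)$ and $W\in R^{n\times n}$ of weight $O(N)$.*

*Proof.* Let $e=\lceil N/s\rceil$, so that $n\,\mathsf C(s,e)\in O(\mathsf T)$. Draw an $(s,e)$-projection $V$ and a row $u\in\mathbb K^{1\times n}$. Let $U$ be the matrix formed by $u$ followed by the rows of $V^{\mathsf T}$. By Lemma 2.8 it has depth $5e$. Applying Proposition 2.7(1) to $z^{5e}U$ gives $Q=z^{5e}I-C$, with $\deg C<5e$ and $QU=0$ in $\mathcal N$.

The entry $g=Q_{00}$ is monic of degree $5e$, and it annihilates $u$ in $\mathcal N/RV^{\mathsf T}$. W.h.p. it annihilates this whole quotient. Indeed, let $\mu$ generate the annihilator of the quotient. For each irreducible factor $p$ of $\mu$, the constant rows annihilated by $\mu/p$ form a proper subspace, which $u$ avoids w.h.p. Hence
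$$g\mathcal N\subseteq RU .$$
We may take $\nu=g\det(Q)$, where $\det(Q)$ is read off the HNF of $Q$.

For the second item, we first reduce $W$. Divide its entries by $g$, so that $W=W_0+gW_1$. The set $J$ of nonzero columns of $W_1$ has $O(s)$ elements, since the corresponding columns of $W$ have degree at least $5e$. Proposition 2.7(1) gives $F$ with $(g\varepsilon_j)_{j\in J}=FU$. In $\mathcal N$ we then have
$$W=W_0+\big((W_1)_{*J}F\operatorname{rem}Q\big)\,U .$$
We compute the remainder by Proposition 2.1, taking $s$ rows at a time. The right-hand side has degree $O(e)$, so Lemma 2.3 gives $W'=W\operatorname{rem}A$.

Next, divide $\sigma=\sigma_0+g\sigma_1$. Proposition 2.7(1) gives $P$ with $gW'=PU$, and Lemma 2.4 gives $\Sigma=\sigma_1I\operatorname{rem}Q$. In $\mathcal N$,
$$\sigma W=\sigma_0W'+(P\Sigma)\,U .$$
Again the right-hand side has degree $O(e)$, and Lemma 2.3 reduces it.

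The products by $U$ cost $\tilde O(n^2e)$ and the reductions cost $\tilde O(\alpha^{\omega-2}n^2e)$. The dense products and remainders cost $\tilde O(ns^{\omega-1}e)$. All of these, and the calls to Proposition 2.7, are in $\tilde O(\mathsf T)$. ∎

## 3 Computing the HNF

As in [6, 14, 2], we obtain Hermite forms as relation bases. Here each such basis involves only a small number of columns of $H$.

### 3.1 Back to relations over $\mathbb K[x]$

Multiplication by $z$ is invertible on $\mathcal N^\circ=z^N\mathcal N$. We let $x$ act on $\mathcal N^\circ$ as its inverse. Each of these two operators is a polynomial in the other, so $\mathcal N^\circ$ has the same submodules over $R$ and over $\mathbb K[x]$.

**Lemma 3.1.** *Let $w_1,\dots,w_r\in\mathcal N$. Let $Q=z^EI-C$, with $\deg C<E$, be such that each $\phi_V(w_i)Q$ is polynomial in $z$. Put $\bar Q=x^EQ$, and let $\Gamma$ have rows $\phi_V(w_i)\bar Q$. Then $\bar Q$ and $\Gamma$ are matrices over $\mathbb K[x]$ of degree at most $E$, $\bar Q$ is nonsingular, and*
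$$\mathcal R(\bar Q,\Gamma)=\Big\{p\in\mathbb K[x]^{1\times r}\ \Big|\ \phi_V\Big(\sum_ip_iz^Nw_i\Big)=0\Big\}.$$

*Proof.* The matrix $\bar Q$ equals $I$ at $x=0$, and $\phi_V(w_i)Q$ has degree less than $E$ in $z$. This gives the first assertions.

A vector $p$ is in $\mathcal R(\bar Q,\Gamma)$ if and only if $\sum_ip_i\phi_V(w_i)$ has its entries in $\mathbb K[x]$. These entries are power series in $x$, so it is equivalent to ask that they be in $\Lambda$.

Taken modulo $\Lambda$, the map $\phi_V$ is $R$-linear, and hence $\Lambda$-linear on $\mathcal N^\circ$. The condition thus says that $\phi_V(w)$ has its entries in $\Lambda$, where $w=\sum_ip_iz^Nw_i$. This means that $\phi_V(z^tw)=0$ for some $t$. Since $w\in Rz^tw$, it is equivalent to $\phi_V(w)=0$. ∎

Only the first $E$ coefficients of each $\phi_V(w_i)$ are needed to compute $\Gamma$.

### 3.2 Relations for one block of columns

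**Proposition 3.2.** *Let $s\le b\le n$. Let $L$ be a family of at most $b$ elements of $\mathcal N^\circ$, let $D=\dim RL$, and let $Y$ be a family of at most $n$ elements of $RL$. Without knowing $D$, one can compute w.h.p.*

- *the HNF basis $P$ of the $\mathbb K[x]$-relations among the elements of $L$, and*
- *the unique matrix $X$ over $\mathbb K[x]$ with $XL+Y=0$ whose column degrees are smaller than those of $P$,*

*in $\tilde O(\mathsf T+n\,\mathsf C(b,\,d+D/b))$ operations.*

*Proof.* We first build generators of small depth for $RL$. Let $u_1,\dots,u_b$ be random $\mathbb K$-linear combinations of $L$. Let $f(j)$ be the dimension of the module generated by $j$ generic combinations, over the algebraic closure of $\mathbb K$. W.h.p. $\dim R(u_1,\dots,u_j)=f(j)$ for all $j$, and $f(b)=D$.

The function $f$ is concave. Indeed, two generic $j$-tuples that share $j-1$ elements generate modules whose sum has dimension $f(j+1)$ and whose intersection has dimension at least $f(j-1)$. Hence $f(j)-f(j-1)\le D/j$, and $RL$ is spanned by the $z^tu_j$ with $t<D/j$. It follows that the family
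$$L_e=(z^{ie}u_j)_{1\le j\le b,\ 0\le i<b/j}$$
generates $RL$, and has depth $e$ as soon as $e\ge D/b$. It has $\tilde O(b)$ elements.

We try $e=d,2d,4d,\dots$ in turn. For each value, we compute $L_e$ by repeatedly doubling the range of $i$. This takes polylogarithmically many calls to Proposition 2.9(2). We then run the algorithm of Proposition 2.7(1) on $L_e$ and $z^eL_e$. If it returns a matrix $C$ of degree less than $e$, we test whether $z^eL_e=CL_e$, using a dense product and Lemma 2.3. We stop at the first success.

A successful test proves that $L_e$ has depth $e$. W.h.p. the test succeeds once $e\ge D/b$. So the final value satisfies $e\le\max(d,2D/b)$, and all multipliers used above have degree $O(N)$.

Now apply Proposition 2.7(2) to $L_e$, and Lemma 3.1 to the elements of $L$ and $Y$. Both $\phi_V$ and multiplication by $z$ are injective on $RL$. Thus the relations among any of these elements are the relations modulo $\bar Q$ among the corresponding rows of $\Gamma$.

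Split $Y$ into groups of at most $b$ elements. For a group $Y'$, the HNF basis of the relations among $(L,Y')$ is
$$\begin{bmatrix}P&0\\X'&I\end{bmatrix},$$
where $X'$ consists of the corresponding rows of $X$. Proposition 2.1 computes it in $\tilde O(b^\omega e)$ operations. Over all groups this is $\tilde O(nb^{\omega-1}e)$. The dense products in the tests and in $\Gamma$ fit in the same bound. The remaining steps cost $\tilde O(\mathsf T+n\,\mathsf C(b,e))$. ∎

### 3.3 Discarding the leading columns

Assume that $M(0)$ is invertible. For $0\le a<n$, let
$$\mathcal M_a=\operatorname{RowSpan}(M)+\sum_{j<a}\mathbb K[x]\,\varepsilon_j .$$
Since $x$ is invertible modulo $\mathcal M_a$, we have $\Lambda\mathcal M_a\cap\mathbb K[x]^{1\times n}=\mathcal M_a$.

Apply Proposition 2.9(1) with $B=M$, and remove all factors $z$ from the result. This gives $\chi\in R$ of degree $O(N)$, with $\chi(0)\ne0$ and $\chi\Lambda^{1\times n}\subseteq\Lambda\mathcal M_a$ for every $a$.

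To describe $\mathcal M_a$ by a square structured matrix, we take random combinations of the rows of $M$, in the spirit of [7, 8]. Let $G$ be a random $(n-a)\times n$ Toeplitz matrix over $\mathbb K$. Let $B$ be formed by the rows $\varepsilon_{a-1},\dots,\varepsilon_0$, followed by those of $GM$.

Write $B=E+G'M$, where $E$ is a Hankel matrix and $G'$ is $G$ below $a$ zero rows. Then
$$Z_0B-BZ_1^{\mathsf T}=(Z_0E-EZ_1^{\mathsf T})+(Z_0G'-G'Z_0)M+G'ST^{\mathsf T}.$$
Each of the two matrices in parentheses is supported on one row and one column. So generators of length $\alpha+4$ for $B$ are obtained in $\tilde O(\alpha nd)$ operations.

The row span of $B$ may be smaller than $\mathcal M_a$. Multiplication by a suitable polynomial removes the difference.

**Lemma 3.3.** *W.h.p. $B(0)$ is invertible and the following holds. Let $\mathcal N$ be associated with $B$, let $\nu$ be as in Proposition 2.9(1), and let $\sigma$ be the largest monic divisor of $\nu$ coprime to $\chi$. Then the $\mathbb K[x]$-linear map*
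$$\Phi:\mathbb K[x]^{1\times n}\to\mathcal N^\circ,\qquad\varepsilon_j\mapsto\sigma z^{2N}\varepsilon_j,$$
*has kernel $\mathcal M_a$. It can be applied to the rows of any $W\in\mathbb K[x]^{n\times n}$ of weight at most $N$, w.h.p., in $\tilde O(\mathsf T)$ operations.*

*Proof.* Let $H'$ be the trailing principal submatrix of $H$ of size $n-a$. The last $n-a$ columns of $M$ form a matrix $FH'$, where $F$ consists of columns of the unimodular matrix $MH^{-1}$. Put $\eta=\det(GF)$. Then $\det(B)=\pm\eta\det(H')$. The identity $\eta H'=\operatorname{adj}(GF)\,GFH'$ gives
$$\eta\mathcal M_a\subseteq\operatorname{RowSpan}(B)\subseteq\mathcal M_a .$$

At every point $\zeta$ of the algebraic closure, $F(\zeta)$ has full column rank. The maximal minors of a generic Toeplitz matrix are linearly independent, since their lexicographic leading monomials are distinct. By the Cauchy–Binet formula, $\eta(\zeta)$ is a nonzero polynomial in the entries of $G$. So w.h.p. $\eta$ vanishes neither at $0$ nor at the inverse of a root of $\chi$. In particular, $B(0)$ is invertible.

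For $w\in R^{1\times n}$, we show that $\sigma w=0$ in $\mathcal N$ if and only if $w\in\Lambda\mathcal M_a$. If $\sigma w=0$, then both $\sigma w$ and $\chi w$ lie in $\Lambda\mathcal M_a$, and so does $w$. Conversely, suppose $w\in\Lambda\mathcal M_a$. For large $t$, the polynomial $q=z^t\eta(1/z)$ annihilates $w$ in $\mathcal N$. Hence so does $\gcd(q,\nu)$, which divides $\sigma$ because $q$ is coprime to $\chi$. After clearing powers of $x$, this equivalence gives $\ker\Phi=\mathcal M_a$.

The polynomial $\sigma$ is found in $\tilde O(N)$ operations from $\gcd(\nu,\chi^{\deg\nu})$. To apply $\Phi$, split $W$ as a sum of $O(\log n)$ matrices $W_t$. Here $W_0$ keeps the columns of degree at most $d$, and $W_t$ keeps those of degree in $(2^{t-1}d,2^td]$. Then $z^{2^td}W_t$ is a matrix over $R$ of weight at most $2N$. Proposition 2.9(2) multiplies it by $\sigma z^{2N-2^td}$. ∎

### 3.4 Main algorithm and proof of Theorem 1.1

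**Algorithm HermiteForm**$(S,T)$

*Input:* generators of a nonsingular matrix $M$.
*Output:* the HNF of $M$.

1. Replace $x$ by $x+x_0$, for a random $x_0$.
2. Compute $\chi$ as in Section 3.3.
3. Set $b=\lceil(s^{\omega-2}n)^{1/(\omega-1)}\rceil$ and $W=0\in\mathbb K[x]^{n\times n}$. Cut $\{0,\dots,n-1\}$ into $\lceil n/b\rceil$ intervals of length at most $b$.
4. For each interval $J=\{a,\dots,a'-1\}$, from the last to the first:
   - build the map $\Phi$ of Lemma 3.3 for this $a$;
   - compute $L=(\Phi(\varepsilon_j))_{j\in J}$ and $Y=(\Phi(W_{i*}))_{i\ge a'}$;
   - compute $P$ and $X$ by Proposition 3.2;
   - in the columns $J$ of $W$, write $P$ in the rows $J$ and $X$ in the rows below.
5. Return $W(x-x_0)$.

*Probability.* W.h.p. $M(x_0)$ is invertible. The algorithm has $N^{O(1)}$ randomized steps, and each succeeds w.h.p. if the previous ones did. A set $\mathcal S$ of size polynomial in $N$ therefore gives success with probability at least $1/2$. We stop any run that exceeds the cost bound.

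*Correctness.* Translating $x$ commutes with taking the HNF, so we may ignore Steps 1 and 5. We show by induction that, when the interval $J$ is reached, $W$ agrees with $H$ in the columns $j\ge a'$ and is zero elsewhere. In particular, $W$ has weight at most $N$.

Since $\ker\Phi=\mathcal M_a$, the relations among the elements of $L$ are the vectors of $\mathcal M_a$ supported on $J$. As $H$ is triangular, they form the row span of $H_{JJ}$. Thus $P=H_{JJ}$.

For $i\ge a'$, the identity $\Phi(H_{i*})=0$ reads
$$H_{iJ}\,L+\Phi(W_{i*})=0,$$
because $\Phi$ vanishes on $\varepsilon_0,\dots,\varepsilon_{a-1}$. So the elements of $Y$ lie in $RL$, as Proposition 3.2 requires. The entries of $H_{iJ}$ have smaller degrees than the corresponding diagonal entries of $P$. By uniqueness, the rows of $X$ are the $H_{iJ}$.

*Complexity bound.* We have $s\le b\le n$. Steps 1, 2, and 5 cost $\tilde O(\mathsf T)$. For the interval $J$, the dimension of $RL$ is $D_J=\sum_{j\in J}\deg h_j$. Hence $\sum_J(d+D_J/b)\in O(N/b)$. Since $\mathsf C(b,e)$ is linear in $e$, the total cost is
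$$\tilde O\Big(\frac nb\,\mathsf T+n\,\mathsf C(b,N/b)\Big)=\tilde O\Big(\Big(\frac{s^{\omega-2}n}{b}+\frac{\alpha^{\omega-2}n}{b}+b^{\omega-2}\Big)nN\Big).$$
By the choice of $b$, this is $\tilde O(b^{\omega-2}n^2d)$.

Put $\theta=(\omega-2)/(\omega-1)$. Then $s/n\in\Theta((\alpha/n)^\theta)$ and $b/n\in\Theta((\alpha/n)^{\theta^2})$. The cost is therefore $\tilde O(n^\omega d\,(\alpha/n)^{(\omega-2)\theta^2})$, and $(\omega-2)\theta^2=\gamma$. This proves Theorem 1.1. ∎

## 4 Case of few nonconstant diagonal entries

### 4.1 Using a single projection; proof of Theorem 1.2

After a random translation, assume that $M(0)$ is invertible, and take $B=M$. For $p\in\mathbb K[x]^{1\times n}$, the sum $\sum_jp_jz^N\varepsilon_j$ is zero in $\mathcal N^\circ$ if and only if $p\in\Lambda\mathcal M_0$, that is, $p\in\operatorname{RowSpan}(M)$. The sought submatrix is thus the HNF basis of the relations among $(z^N\varepsilon_j)_{j<m}$. The module $\mathcal L$ generated by these elements is already generated by the $k$ of them for which $h_j\ne1$.

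We run rounds with $l=\alpha,2\alpha,4\alpha,\dots$, capped at $n$, and return the result of the first round that is completed.

*One round.* Let $e=\lceil N/l\rceil$ and draw an $(l+1,e)$-projection $V$. Apply Lemma 2.8 and Proposition 2.7(1) with $A^{\mathsf T}$ in place of $A$. They give $Q=z^{5e}I-C$, with $\deg C<5e$, such that $A^{-1}VQ$ is polynomial.

The vectors $\phi_V(\varepsilon_j)$ are the rows of the strictly proper part of $A^{-1}V$. Their first $5e$ coefficients are obtained by expanding $O(l)$ columns with Lemma 2.3. Lemma 3.1, applied to $\varepsilon_0,\dots,\varepsilon_{m-1}$, then gives $\bar Q$ and $\Gamma$.

Let $H'$ be the HNF basis of $\mathcal R(\bar Q,\Gamma)$. We compute it $l$ rows at a time, from the top. Let $J$ consist of the indices of the nonconstant diagonal entries found so far, together with the next $l$ indices. Every earlier column outside $J$ is a column of the identity. So the new rows vanish outside $J$, and $H'_{JJ}$ is the HNF basis of $\mathcal R(\bar Q,\Gamma_{J*})$; see [2, Lem. 3.6]. We compute this basis by Proposition 2.1. The round is abandoned as soon as more than $l$ nonconstant diagonal entries have been found.

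*Correctness.* Suppose that $\mathcal L$ has at most $l$ generators. By Corollary 2.6, w.h.p. $\phi_V$ is injective on $\mathcal L$, and $H'$ is the sought submatrix. If moreover $l\ge k$, the round is completed.

Otherwise, $\mathcal L$ has a submodule that needs exactly $l+1$ generators, and w.h.p. $\phi_V$ is injective on it. By Lemma 3.1, this submodule embeds in $\mathbb K[x]^{1\times m}/\operatorname{RowSpan}(H')$. Then $H'$ has more than $l$ nonconstant diagonal entries, and the round is abandoned.

*Complexity bound.* A round costs
$$\tilde O\big(l\,\mathsf C(l,e)+\lceil m/l\rceil\,l^{\omega-1}N\big)=\tilde O\big((\alpha^{\omega-2}n+l^{\omega-1}+l^{\omega-2}m)N\big).$$
We have $l\le\max(\alpha,2k)$, $\alpha\le n$, and $k\le m\le n$. So this is in $\tilde O((\alpha^{\omega-2}n+k^{\omega-2}m)N)$, and there are $O(\log n)$ rounds. ∎

### 4.2 The diagonal of the HNF; proof of Theorem 1.3

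Let $U\in\mathbb K[x]^{r\times n}$ be a basis of the left kernel of
$$F=[\,S\quad Z_0S\quad\cdots\quad Z_0^{t-1}S\,].$$
Then $r\ge n-\alpha t$. Choose $n-r$ independent columns of $F$. Up to sign, the maximal minors of $U$ are proportional to the complementary maximal minors of these columns. Since $U$ is a kernel basis, its maximal minors have gcd $1$. They therefore have degree at most $(n-r)d$. By the Cauchy–Binet formula, the maximal minors of $UM$ have degree at most $nd$.

After a unimodular transformation of $U$, the rows of $UM$ have their last nonzero entries in distinct columns. Let $J$ be the set of these columns, and let $p_j$ be the entry in question for $j\in J$. Up to sign, $\prod_{j\in J}p_j$ is a maximal minor of $UM$. Hence $\sum_{j\in J}\deg p_j\le nd$.

For a row $u$ of $U$, the displacement equation and $uF=0$ give, by induction,
$$uM(Z_1^{\mathsf T})^i=uZ_0^iM\qquad(0\le i\le t).$$
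The left-hand side is $uM$ shifted cyclically by $i$ places to the right. So, whenever $j+i<n$, the row span of $M$ contains a vector whose last nonzero entry is $p_j$, in column $j+i$. Thus $h_{j+i}$ divides $p_j$ for $0\le i\le t$, which proves the inequality.

Now suppose that $\det(M)$ is squarefree, so that the $h_j$ are pairwise coprime. Let $k$ of them be nonconstant. Consider the windows $\{j,\dots,j+t\}$ for $-t\le j<n$. Each of the $k$ indices lies in $t+1$ windows. At most $(\alpha+1)t$ windows have $j\notin J$, and each contains at most $t+1$ of these indices. Therefore
$$k(t+1)-(\alpha+1)\,t\,(t+1)\le nd .$$
Taking $t=\lfloor\sqrt{nd/(\alpha+1)}\rfloor$ gives $k\le2\sqrt{(\alpha+1)nd}$. The cost follows from Theorem 1.2 with $m=n$, since $\alpha\le\sqrt{\alpha nd}$. ∎

## 5 Unbalanced degrees; proof of Theorem 1.4

Index the rows and columns of $X$ and $Y$ from $1$ to $r$, and put $y_j=\sum_tY_{jt}x^{t-1}$. Let $\mu=x^r(x^r-1)$. For $p$ and $q$ of degree less than $r$, write $(p,q)$ for the polynomial $p+x^r(q-p)$. It is congruent to $p$ modulo $x^r$ and to $q$ modulo $x^r-1$. For $1\le i,j\le r$, define
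$$c_0=(0,1),\qquad c_j=(x^{r-j},y_j),\qquad c_{r+i}=\Big(\sum_jX_{ij}x^{r-j},\,0\Big),\qquad c_{n-1}=1 .$$
With $c=(c_0,\dots,c_{n-2})^{\mathsf T}$, the matrix
$$M_0=\begin{bmatrix}I&-c\\0&\mu\end{bmatrix},\qquad\text{for which}\qquad\operatorname{adj}(M_0)=\begin{bmatrix}\mu I&c\\0&1\end{bmatrix},$$
is a basis of the relations among $c_0,\dots,c_{n-1}$ modulo $\mu$.

Let $M$ be $M_0$ with its rows reversed. It is the sum of a constant Hankel matrix and a matrix with one nonzero column. Each summand has explicit generators of length $2$. The degree bounds and the cost of the construction follow.

The polynomial $h_j$ generates the annihilator of $c_j$ modulo $\mu,c_0,\dots,c_{j-1}$. Hence $h_0=x^r-1$. Modulo $\mu$ and $c_0$, we are left with the module $\mathbb K[x]/\langle x^r\rangle$, in which $c_j=x^{r-j}$ for $1\le j\le r$. So $h_1=\dots=h_r=x$, and the other diagonal entries are $1$.

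Now consider the vector
$$\Big(\sum_jX_{ij}y_j\Big)\varepsilon_0-\sum_jX_{ij}\,\varepsilon_j+\varepsilon_{r+i}.$$
It is a relation modulo both $x^r$ and $x^r-1$, and it satisfies the degree constraints of the HNF. It is therefore row $r+i$ of $H$. The coefficients of its first entry form row $i$ of $XY$. ∎

## A Expansions and remainders

*Proof of Lemma 2.3.* By evaluation and interpolation, Proposition 2.2 multiplies a structured polynomial matrix by $r$ vectors within the stated bound, provided all degrees are in $O(e)$. Since $A^{-1}=x^dB^{-1}$, it suffices to find generators of $B^{-1}$ to precision $O(e)$ in $x$.

If $(S',T')$ are the generators of $B$, then
$$Z_1^{\mathsf T}B^{-1}-B^{-1}Z_0=-(B^{-1}S')(T'^{\mathsf T}B^{-1}).$$
The operator on the left is $\mathbb K$-linear and invertible. Truncating both factors on the right modulo $x^t$ therefore gives generators of a matrix $X\equiv B^{-1}\bmod x^t$.

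For $t=1$, these factors are given by Proposition 2.2. Since $2X-XBX\equiv B^{-1}\bmod x^{2t}$, a constant number of structured products with $O(\alpha)$ vectors doubles the precision.

Finally, $W\operatorname{rem}A=W-PA$, where $P$ is the polynomial part of $WA^{-1}$. All products can be done on either side, which covers $A^{\mathsf T}$. ∎

*Proof of Lemma 2.4.* For $l=1$, this is univariate division. Otherwise, let $E_1$ and $E_2$ be the top and bottom halves of the $l\times l$ identity matrix. Compute the HNF basis $Q_i$ of $\mathcal R(Q,E_i)$, which has weight at most $D$. Then compute $\Sigma_i=\sigma I\operatorname{rem}Q_i$ recursively.

We have $\sigma E_i\equiv\Sigma_iE_i$ modulo $Q$. Hence
$$\sigma I\operatorname{rem}Q=\operatorname{diag}(\Sigma_1,\Sigma_2)\operatorname{rem}Q,$$
and this block diagonal matrix has weight at most $2D$. By Proposition 2.1, the work outside the two recursive calls is $\tilde O(l^{\omega-1}D)$. The total is $\sum_t2^t\,\tilde O((l/2^t)^{\omega-1}D)=\tilde O(l^{\omega-1}D)$. ∎
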